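# The Sample Exponent of Robust Fair Multiple Decision Making in Balanced Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several interacting classifiers can be trained for fairness on one historical dataset by treating their deployment as soft interventions. We ask how large that dataset must be when each feature has $K$ values. We consider a fixed causal graph with binary decisions and a binary protected attribute without parents. Hidden confounders are allowed. We assume that the model is *balanced*: every conditional probability is within a constant factor of uniform.

We define a graph parameter $\theta$, computable in polynomial time from the features that pairs of mechanisms share. For fixed small error and hypothesis classes of fixed size, a learner that tolerates a small positive misspecification of the model needs exactly $K^{\theta+o(1)}$ records, as $K$ grows through multiples of four. The exponent can be 1 even when every adjustment set has arbitrarily many features. If the model is exactly specified, the exponent lies between $\theta/2$ and $\theta$, and neither end can be improved in general.

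## 1 Introduction

When one decision changes the features used by another, the two classifiers cannot be made fair separately. Hu, Wu, Zhang and Wu [7] address this by expressing all post-deployment errors and fairness constraints through the historical distribution, so that a static dataset is enough in principle. Their formulas contain conditional probabilities given many features. In their motivating example, a city allocates policing by location, policing changes arrest records, and a bank reads those records. Such features take many values, and most of their combinations never occur in the data.

Whether a static dataset is enough is therefore a question about its size. Estimating a table over $m$ features with $K$ values takes about $K^m$ records, and so does stratifying on $m$ features. A learner needs only the errors and total effects of its candidate classifiers, so it might do with far fewer.

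In this paper we determine the exponent for every graph, for balanced models that may be slightly misspecified. With $K^t$ records, two mechanisms that share more than $t$ features behave as if they had a hidden common cause. Two that share at most $t$ features can be separated, however large their tables are. The dataset is large enough when the post-deployment quantities remain identifiable after adding these artificial confounders.

**Related work.** The closest result is by Zeng, Balakrishnan, Han and Kennedy [17], for one treatment and one covariate with $K$ values. Without assuming balance, they show that $n\gg K$ records suffice for consistent estimation of the average effect and that $n\log n\gg K$ is necessary. Bhattacharyya et al. [1, 2] learn entire interventional distributions, a stronger goal than ours, with exponents that grow with the in-degree and the size of confounded components. Robins and Ritov [9] showed that an identified effect need not be uniformly estimable. Identification from the exact distribution is treated in [8, 10, 12], and for soft interventions in [3].

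We borrow the component factorization of [12], the hedges and parity models of [10], minimum distance estimation [16], and moment matching [14, 15, 17]. Our Lemma 2 adapts an orthogonality argument from hypergraph regularity [4, 11, 13], which extends the cut decomposition of [5].

**Contributions.** To our knowledge, this is the first determination of the alphabet-size exponent for all causal graphs. Under balance and slight misspecification, we prove matching exponents for any fixed number of classifiers. The result covers semi-Markovian models, which [7] left for future work. For exactly specified models we determine the exponent within a factor of two and show that this range cannot be narrowed in terms of $\theta$. The results are statistical, and we make no claim about the learner's running time.

## 2 Preliminaries

### 2.1 Structural Causal Model

The observed nodes $\mathbf V$ of a known acyclic graph $\mathcal G$ are:

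- a protected attribute $S\in\{\pm1\}$, without parents as in [7];
- features $X_1,\dots,X_m$, each with $K$ values;
- decisions $Y_1,\dots,Y_l\in\{\pm1\}$, numbered along a fixed topological order.

The graph may also have hidden roots, which are independent and uniform on $[0,1]$.

We describe the mechanism of $v\in\mathbf V$ by its density with respect to the uniform distribution,
$$p_v=|\mathrm{dom}(v)|\cdot P(v\mid \mathsf{pa}_v),\qquad p_A=\prod_{v\in A}p_v .$$
Fix $0<\alpha\le 1/2$. A model is **balanced** if $\alpha\le p_v\le1/\alpha$ everywhere, for every $v$. The tables are otherwise arbitrary.

Unless indicated otherwise, $\mathbb E$ is the expectation under the uniform distribution on all observed and hidden coordinates.

### 2.2 Fair Classification

Classifier $h_k\in\mathcal H_k$ maps a given set $\mathbf Z_k$ of observed nodes preceding $Y_k$ to $\{\pm1\}$. We regard these input sets as part of $\mathcal G$. Deploying $h_k$ replaces the mechanism of $Y_k$ by the density $1+y_kh_k$.

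Suppose the earlier classifiers of $h=(h_1,\dots,h_l)$ are deployed. The error $R_k(h)$ is the probability that $h_k$ disagrees with the label generated by the original mechanism of $Y_k$. This is the evaluation protocol of [7]. It agrees with their Eq. (3) in a Markovian model when $\mathbf Z_k$ contains the parents of $Y_k$. The unfairness is the total effect
$$T_k(h)=P(h_k=1\mid do(S=1,h))-P(h_k=1\mid do(S=-1,h)).$$

## 3 Sizing the Dataset for Making Multiple Decisions

### 3.1 Deriving the Exponent from the Graph

Let $\mathcal G_k$ be the graph in which $Y_j$ has parents $\mathbf Z_j$ for every $j<k$. Take $\mathbf Z_k\cup\{Y_k\}$ together with its observed ancestors in $\mathcal G_k$. Let $J_k$ index the decisions other than $Y_k$ in this set, and let $W_k$ consist of the remaining nodes. Truncated factorization gives
$$R_k(h)=\mathbb E\Big[p_{W_k}\,\frac{1-y_kh_k}{2}\prod_{j\in J_k}(1+y_jh_j)\Big],\tag{1}$$
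$$T_k(h)=\mathbb E\Big[p_{W_k\setminus\{S\}}\;s\,(1+h_k)\prod_{j\in J_k}(1+y_jh_j)\Big].\tag{2}$$

The **scope** $\mathrm{sc}(v)$ is the set of features and hidden variables among $v$ and its parents in $\mathcal G$. The **weight** of a set of such variables is its size, or $\infty$ if it contains a hidden variable. The **overlap** $w(u,v)$ is the weight of $\mathrm{sc}(u)\cap\mathrm{sc}(v)$. Distinct observed nodes are **$t$-linked** if $w(u,v)\ge t$.

**Definition 1.** A *$t$-hedge* for $W_k$ is a pair $D\subsetneq F\subseteq\mathbf V$ such that:

1. $D$ is a connected component of $W_k$ under $t$-links;
2. $F$ is connected under $t$-links;
3. every node of $F$ has a directed path in $\mathcal G$ to $D$ that stays in $F$.

The *exponent* $\theta$ is the largest $t\in\{1,2,\dots,\infty\}$ for which some $W_k$ has a $t$-hedge. It is $0$ if there is none.

The first two conditions imply $F\not\subseteq W_k$.

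To compute $\theta$, fix $k,t,D$ and start from $F=\mathbf V$. Alternately restrict $F$ to the ancestors of $D$ within $F$ (including $D$) and to the $t$-component containing $D$. Every hedge for $D$ survives both operations, and the fixed point is either $D$ or a hedge. Only $t\in\{1,\dots,m,\infty\}$ need be tried, so this takes polynomial time.

Take the toy model of [7], with edges $S\to X_1$, $\{S,X_1\}\to Y_1$, $\{X_1,Y_1\}\to X_2$ and $X_2\to Y_2$, and inputs $\mathbf Z_k=\{X_k\}$. The sets $D=\{X_1,X_2,Y_2\}$ and $F=D\cup\{Y_1\}$ form a 1-hedge. No overlap exceeds 1, so $\theta=1$, although the table of $X_2$ has order $K^2$ entries.

### 3.2 Problem Formulation

**Problem Formulation 1.** The learner knows $\mathcal G,\alpha,K$, thresholds $\tau_k\ge0$, and classes with $|\mathcal H_k|\le L$. It receives $n$ independent records. Their common distribution is within total variation distance $\eta$ of the observational distribution of an unknown balanced model $\mathcal M$.

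Call $h\in\prod_k\mathcal H_k$ *fair* if $|T_k(h)|\le\tau_k$ in $\mathcal M$ for all $k$. Whenever a fair tuple exists, the learner must output, with probability at least $2/3$, a tuple $\hat h\in\prod_k\mathcal H_k$ with
$$|T_k(\hat h)|\le\tau_k+\varepsilon\ \text{ for all }k,\qquad \sum_kR_k(\hat h)\le\min_{h\text{ fair}}\sum_kR_k(h)+\varepsilon .$$

Let $n^*=n^*(K,L,\varepsilon,\eta)$ be the least positive $n$ for which this is possible for all classes and thresholds. The case $\eta=0$ is exact specification. A positive $\eta$ allows the causal model to describe the data only approximately.

### 3.3 Sample Complexity Bound

**Theorem 1.** *Fix $\mathcal G$ and $0<\alpha\le1/2$.*

*(a) If $\theta<\infty$, then for every $\varepsilon>0$ there are $C,\eta_0>0$, depending only on $\mathcal G,\alpha,\varepsilon$, such that for all $K\ge2$, $L\ge1$ and $0\le\eta\le\eta_0$,*
$$n^*\le C\big(K^\theta+\log(KL)\big).$$

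*There are also $\varepsilon_0,c>0$, depending only on $\mathcal G$, such that the following hold for $\varepsilon\le\varepsilon_0$ and $L\ge2$.*

*(b) If $1\le\theta<\infty$, then for all $\eta,\delta>0$ and all sufficiently large $K$ divisible by four,*
$$n^*\ge K^{\theta-\delta}.$$

*(c) For $\eta=0$ and all sufficiently large $K$ divisible by four, $n^*\ge cK^{\theta/2}$ if $1\le\theta<\infty$, and $n^*=\infty$ if $\theta=\infty$.*

*Proof Sketch.* The learner fits any balanced model that matches the data on products of simple tests, each involving at most $\theta$ features or one classifier. Relative to these tests, groups of mechanisms with no $(\theta+1)$-link between them are asymptotically conditionally independent. The usual identification algorithm can then be run on their conditional expectations. For the lower bounds, random functions of shared features act as hidden confounders. Complete proofs are in the supplementary material. □

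**Corollary 1.** *Suppose $\theta<\infty$. Fix $L\ge2$, $0<\varepsilon\le\varepsilon_0$ and $0<\eta\le\eta_0$. Then $n^*=K^{\theta+o(1)}$ along multiples of four.*

Under exact specification, rare coincidences between records can be informative. Both ends of the range $[\theta/2,\theta]$ are then needed.

**Theorem 2.** *Let $\eta=0$ and fix $L\ge2$.*

*(a) Suppose that for some $j<k$, the decision $Y_j$ is a parent of a node $v\in W_k$ with $1\le w(Y_j,v)=\theta<\infty$. For every $\delta>0$ there is $\varepsilon>0$ such that $n^*\ge K^{\theta-\delta}$ for all sufficiently large $K$ divisible by four.*

*(b) There is a Markovian graph with $\theta=2$ for which $n^*=O(K)$ for every fixed $\varepsilon>0$.*

## 4 Examples

**The toy model.** Here $\theta=1$, and Theorem 2(a) applies to the edge $Y_1\to X_2$. For fixed $L$ and $\varepsilon$, order $K$ records suffice. No smaller power works at every accuracy, even under exact specification.

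In the next two examples $S$ is isolated and $\mathbf Z_1=\mathbf Z_2=\emptyset$.

**Many confounding paths.** Let $X_i\to X_i'$ for $i=1,\dots,r$. Let $Y_1$ have parents $X_1,\dots,X_r$, and let $Y_2$ have parents $Y_1,X_1',\dots,X_r'$. Both decision tables have at least $K^r$ entries, and every back-door adjustment set contains at least $r$ features. All overlaps are at most 1, and adding $Y_1$ to $W_2$ gives a 1-hedge. Thus $\theta=1$ for every $r$.

This example also shows that balance cannot be dropped. Allowing $X_i'=X_i$ includes all balanced models of the graph in which both decisions read $X_1,\dots,X_r$ directly. That graph has exponent $r$.

**A large but harmless overlap.** Let $Y_1\to X_0\to Y_2$, and let $r$ root features be parents of both decisions. Then $w(Y_1,Y_2)=r$. For $t\ge2$, the only possible connected set with more than one node is $\{Y_1,Y_2\}$, and it contains no directed edge. There is a 1-hedge, so again $\theta=1$.

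## 5 Conclusions and Future Work

For balanced models with slight misspecification, the sample exponent of fair multiple decision making is the largest overlap at which a hedge survives. Three questions remain. Our constants $C$ and $\eta_0$ come from compactness, so their dependence on $\varepsilon$ is not explicit. Under exact specification we determine the exponent of a general graph only within a factor of two. Finally, unbalanced features can copy one another, and a different parameter is needed for them.

## Broader Impact

Fairness estimates drawn from historical data can be unreliable even when the causal graph is correct. Our bounds identify which shared features cause this. They are worst-case statements and do not prescribe a sample size for a particular system.

---

# Supplementary Material

## 1 Proof of Theorem 1

### 1.1 Proof of Part (a)

Call a $\{\pm1\}$-valued function of the observed variables **basic** if either

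- it depends only on $S$, the decisions and at most $\theta$ features, or
- it is obtained from a classifier in some $\mathcal H_k$ by fixing some, possibly none, of its inputs.

Let $\mathcal T_q$ be the set of products of $q$ basic functions. This set is closed under fixing coordinates, and it grows with $q$ because the constant 1 is basic. For two models, define
$$d_q(\mathcal M,\hat{\mathcal M})=\max_{g\in\mathcal T_q}\big|\mathbb E[(p_{\mathbf V}-\hat p_{\mathbf V})g]\big| .$$

**Lemma 1.** *For every $\varepsilon'>0$ there is $q=q(\mathcal G,\alpha,\varepsilon')$ with the following property. For all $K$ and all classes, two balanced models with $d_q\le1/q$ agree within $\varepsilon'$ on every $R_k(h)$ and every $T_k(h)$.*

*Proof of (a) from Lemma 1.* Take $\varepsilon'=\varepsilon/(2l)$ and $\eta_0=1/(16q)$. There are at most
$$2^m2^{2^{l+1}K^\theta}+lL(K+1)^{|\mathbf V|}$$
basic functions. By Hoeffding's inequality and a union bound, $C(K^\theta+\log(KL))$ records estimate the means of all $g\in\mathcal T_q$ within $1/(8q)$, with probability at least $2/3$. On this event, $\mathcal M$ matches all empirical means within $1/(8q)+2\eta\le1/(4q)$.

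The learner chooses any balanced $\hat{\mathcal M}$ that matches them within $1/(4q)$. Then $d_q(\mathcal M,\hat{\mathcal M})\le1/q$. It minimizes the total error in $\hat{\mathcal M}$ subject to thresholds $\tau_k+\varepsilon/2$. By Lemma 1, every fair tuple is feasible for this problem, and the minimizer has the required guarantees. □

We now prove Lemma 1. If it fails, then for every $i$ there are an alphabet size, classes, and two balanced models with $d_i\le1/i$ that differ by more than $\varepsilon'$ on some $R_k(h)$ or $T_k(h)$. Passing to a subsequence, we may fix $k$ and the choice between $R$ and $T$.

**The limit space.** Fix a nonprincipal ultrafilter and take all limits along it. Loeb's construction [6] (see also [4]) gives a probability space with the following property. Every uniformly bounded sequence $f_i$ of measurable functions, one on each of our spaces, defines a random variable $f=\lim f_i$. This assignment respects sums, products and pointwise bounds, and $\mathbb Ef=\lim\mathbb Ef_i$.

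We keep the notation $p_A,\hat p_A,h_j$ for the limits. We use repeatedly that an algebra of bounded functions containing the constants is dense in $L^2$ of the σ-algebra it generates.

Let $\mathcal S$ be the σ-algebra generated by limits of basic functions. For a bounded sequence $f_i$,
$$\mathbb E[f\mid\mathcal S]=0\iff \lim_i\max_{g\in\mathcal T_q}|\mathbb E f_ig|=0\ \text{ for every }q.\tag{3}$$
For the forward implication, choose a maximizer for each $i$; its limit is $\mathcal S$-measurable. The reverse implication follows by density. Put
$$Q[A]=\mathbb E[p_A\mid\mathcal S],\qquad \hat Q[A]=\mathbb E[\hat p_A\mid\mathcal S].$$
Both are at least $\alpha^{|\mathbf V|}$.

**Lemma 2.** *If $A,B\subseteq\mathbf V$ are disjoint and $w(u,v)\le\theta$ for all $u\in A$ and $v\in B$, then $Q[A\cup B]=Q[A]Q[B]$. The same holds for $\hat Q$.*

*Proof.* For a set $e$ of features and hidden variables, say that a function is *on $e$* if it depends only on $e$, $S$ and the decisions. Let $\mathcal B_e$ be generated by limits of bounded sequences of functions on $e$. If $e$ has weight at most $\theta$, then $\mathcal B_e\subseteq\mathcal S$. Call the other sets *heavy*. For a family $\mathcal E$ of sets, let $\mathcal B(\mathcal E)$ be generated by $\mathcal S$ and all $\mathcal B_e$ with $e\in\mathcal E$.

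Let $\mathcal E_A$ consist of all subsets of the scopes of nodes in $A$, and define $\mathcal E_B$ likewise. By hypothesis they have no heavy set in common. Let $\varphi=p_A-Q[A]$, which is $\mathcal B(\mathcal E_A)$-measurable. We prove that
$$\varphi\perp L^2(\mathcal B(\mathcal E))$$
for every downward closed $\mathcal E\subseteq\mathcal E_B$, by induction on $|\mathcal E|$.

If $\mathcal E$ has no heavy set, then $\mathcal B(\mathcal E)=\mathcal S$ and the claim is immediate. Otherwise choose a maximal heavy $e\in\mathcal E$, and put $\mathcal E'=\mathcal E\setminus\{e\}$. This family is downward closed, and no member of $\mathcal E_A\cup\mathcal E'$ contains $e$. It suffices to prove $\mathbb E[\varphi fg]=0$ for bounded $f$ and $g$ measurable with respect to $\mathcal B_e$ and $\mathcal B(\mathcal E')$, respectively.

Let $\mathcal C$ be generated by the $\mathcal B_{e'}$ with $e'\subsetneq e$ and by the limits of basic functions on $e$. Then $\mathcal C\subseteq\mathcal B_e\cap\mathcal B(\mathcal E')$. Write $f=\mathbb E[f\mid\mathcal C]+f^\circ$. The first term contributes zero by induction. For the second, it is enough to show that $f^\circ$ is orthogonal to $L^2(\mathcal B(\mathcal E_A\cup\mathcal E'))$, which contains $\varphi g$.

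Let $\psi=\lim\psi_i$ be a finite product of generators of that σ-algebra, scaled so that $|\psi_i|\le1$. Given $\delta>0$, choose a bounded sequence $f_i'$ on $e$ whose limit satisfies $\|f'-f^\circ\|_2\le\delta$. By averaging, we can fix the features and hidden variables outside $e$ so that the resulting function $\psi_i'$ satisfies
$$|\mathbb Ef_i'\psi_i|\le|\mathbb Ef_i'\psi_i'|.$$
Each factor of $\psi_i'$ is a function on a proper subset of $e$ or a basic function on $e$. Hence $\psi'=\lim\psi_i'$ is $\mathcal C$-measurable, and
$$|\mathbb Ef^\circ\psi|\le|\mathbb Ef'\psi'|+\delta\le|\mathbb Ef^\circ\psi'|+2\delta=2\delta .$$
Since $\delta$ is arbitrary, the induction is complete.

Taking $\mathcal E=\mathcal E_B$ gives $\mathbb E[\varphi\,p_B\mid\mathcal S]=0$, which is the lemma. □

*Proof of Lemma 1.* Call $A\subseteq\mathbf V$ **known** if $Q[A]=\hat Q[A]$. By (3), $\mathbf V$ is known. We establish two rules.

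*Rule 1. If $A$ is known and no edge leads from $A\setminus A'$ into $A'\subseteq A$, then $A'$ is known.*

Averaging $p_A$ over the coordinates $A\setminus A'$ gives $p_{A'}$. Therefore
$$\mathbb E[(p_{A'}-\hat p_{A'})g]=\mathbb E[(p_A-\hat p_A)\bar g],$$
where $\bar g$ is the average of $g$ over these coordinates. If $g\in\mathcal T_q$, then $\bar g$ is a convex combination of members of $\mathcal T_q$. Now apply (3).

*Rule 2. A set is known if and only if all its components under $(\theta+1)$-links are known.*

Lemma 2 gives the "if" direction. Conversely, let $A$ be known, and let $A_j$ consist of its first $j$ nodes in topological order. By Rule 1 and Lemma 2,
$$\prod_BQ[B\cap A_j]=\prod_B\hat Q[B\cap A_j],$$
where $B$ ranges over the components of $A$. Passing from $j-1$ to $j$ changes one factor on each side. By induction the other factors agree, and they are positive. Cancelling them shows that the changed factors agree too.

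Now let $D$ be a component of $W_k$ under $(\theta+1)$-links, and let $F$ be a minimal known set containing $D$. By Rule 2, $F$ is connected. By Rule 1, each of its nodes has a directed path to $D$ within $F$. There is no $(\theta+1)$-hedge, so $F=D$.

Thus every component of $W_k$ is known. Since $S$ has no links, both $W_k$ and $W_k\setminus\{S\}$ are known. The other factors in (1) and (2) are $\mathcal S$-measurable in the limit. So the differences in $R_k$ and $T_k$ have limit zero, a contradiction. □

### 1.2 Reducing Learning to Testing

Write each feature value as $(x_v,a_v,c_v)$, with an *address* $x_v\in\{1,\dots,K/4\}$ and two signs. For a binary node, both $a_v$ and $c_v$ denote its value. Put $\lambda=1/4$. Each mechanism will be the product of the factors assigned to its node, or 1 if none is assigned.

**A relay.** Fix $k$ and a nonempty $D\subseteq W_k\setminus\{S\}$. In $\mathcal G_k$, let every ancestor of $\mathbf Z_k\cup\{Y_k\}$ outside that set point to one child on a directed path to it. Let $\Gamma$ consist of $Y_k$, $D$, and all nodes reached from $D$ by following pointers. For $v\in\Gamma$, put
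$$I_v=\prod_{u\in\Gamma\text{ pointing to }v}c_u,\qquad o_v=c_vI_v .$$
Under the uniform distribution the $o_v$ are independent fair signs, since this change of variables is triangular.

Take $\mathcal H_k=\{h^+,h^-\}$, where $h^\pm=\pm\prod_{v\in\Gamma\cap\mathbf Z_k}c_v$. Then
$$y_kh^+=\prod_{v\in\Gamma}o_v.$$
For $j\ne k$, let $\mathcal H_j$ contain only $I_{Y_j}$ if $Y_j\in\Gamma$, and only the constant 1 otherwise. Assign to each $v\in(\Gamma\cap W_k)\setminus D$ the *relay factor* $1+\lambda o_v$.

**Random tables.** The remaining factors will depend on a sign $\sigma$ and on a bounded number of *labels*. A label is either a binary digit of a hidden variable or an entry of a random table. Each table is indexed by the addresses of $\theta$ specified features, so it has $N=(K/4)^\theta$ *cells*. All entries are independent.

Our constructions will have two properties.

- **(P1)** No mechanism reads $S$ or $Y_k$ as a parent.
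- **(P2)** When the constant classifiers are deployed, the product of the non-relay factors of $W_k$, averaged over labels, is $1+\sigma\gamma\prod_{v\in D}o_v$. Here $\gamma>0$ does not depend on $K$.

By (P1), both candidate tuples have all total effects zero, and their errors differ only at decision $k$. That difference is
$$\Delta=R_k(h^-)-R_k(h^+)=\mathbb E\Big[p_{W_k}\prod_{j\in J_k}(1+y_jh_j)\prod_{v\in\Gamma}o_v\Big].$$
A deployed decision $v\in\Gamma$ contributes the factor $1+o_v$. By (P2), the mean of $\Delta$ over the tables is $\sigma\gamma'$, where $\gamma'=\gamma\lambda^{|(\Gamma\cap W_k)\setminus D|}$. Its variance is $O(1/N)$, because the integrand is bounded and two independent uniform points share a cell with probability $O(1/N)$.

For large $K$, therefore, $\sigma\Delta\ge\gamma'/2$ with probability at least $0.99$. Let $\varepsilon\le\gamma'/4$. Suppose the data distribution is within $\eta$ of the model with probability at least $0.99$. A successful learner then outputs $h^\sigma$ with overall probability at least $0.98\cdot\frac23>0.65$, for both signs. Consequently:

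> **(∗)** If $n^*\le n$, the laws of $n$ records under $\sigma=1$ and $\sigma=-1$, averaged over the construction, have total variation distance at least $0.3$.

### 1.3 Proof of Part (c)

Let $(D,F)$ be a $\theta$-hedge for $W_k$. The node $S$ has no links, so it is not in $F$. Use the relay for this $D$.

Choose a spanning tree of $F$ and a spanning tree of $D$, both made of $\theta$-links, and treat their edges as distinct. Give each edge a fair sign as its label. If its ends share a hidden parent, use a fresh digit of that parent. Otherwise use a table indexed by $\theta$ features in both scopes. Let $\beta_v$ and $\beta_v'$ be the products of the labels at $v$ in the first and second tree.

For every $u\in F\setminus D$, choose a child on a directed path to $D$ within $F$. Let $A_v$ be the product of the $a_u$ over nodes $u$ whose chosen child is $v$. Assign the factors
$$1+\lambda a_vA_v\beta_v\quad(v\in F\setminus D),\qquad 1+\lambda o_v(\rho_vA_v\beta_v+\rho_v'\beta_v')\quad(v\in D).$$
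Here $\rho_v=\rho_v'=1$, except at one node of $D$, where
$$\rho_v=-\sigma\kappa,\qquad \rho_v'=\sigma\kappa\lambda^{|F|-|D|},\qquad \kappa=\frac1{|\mathbf V|\,4^{|\mathbf V|+1}} .$$

Each factor depends only on its node and that node's parents. It averages to 1 over its own sign, $a_v$ or $c_v$. A feature receives at most one factor for each sign. A decision receives at most one factor in total, because earlier decisions lie outside $W_k$, later ones receive none, and $Y_k\notin F\setminus D$.

We thus have valid mechanisms with values in $[1/2,2]$, and the addresses are independent and uniform. Property (P1) holds by construction.

Now expand the product of these factors over $F$ and average over labels. A term survives only if each label occurs an even number of times. By connectedness, the set of nodes contributing $\beta_v$ must be $\emptyset$ or $F$. Likewise, the set contributing $\beta_v'$ must be $\emptyset$ or $D$. Since $\prod_{v\in F}A_v=\prod_{u\in F\setminus D}a_u$, the average is
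$$1-\sigma\kappa\lambda^{|F|}\prod_{v\in D}o_v+\sigma\kappa\lambda^{|F|}\prod_{v\in D}o_v=1.\tag{4}$$
If only the factors of $W_k$ are included, the negative term is absent because $F\not\subseteq W_k$. This proves (P2) with $\gamma=\kappa\lambda^{|F|}$. We take $\varepsilon_0=\gamma'/4$.

If no two records share a cell, their labels are independent. By (4), their law given the addresses then does not depend on $\sigma$. A shared cell occurs with probability at most $2|\mathbf V|n^2/N$, so (∗) gives $n^*\ge cK^{\theta/2}$. If $\theta=\infty$, there are no tables, and the two laws coincide for every $n$. □

### 1.4 Proof of Part (b)

Keep the same random models. We perturb the data distribution so that records sharing a cell also reveal almost nothing.

**One sign for each table.** Average out the hidden labels, and let $b=(b_1,\dots,b_E)$ be the table labels of a record, where $E\le2|\mathbf V|$. Given $b$, the density of the record's signs has the form $f+\sigma B$, with
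$$f\ge2^{-|\mathbf V|},\qquad |B|\le\kappa2^{|\mathbf V|}.$$
By (4), $B$ has mean zero over $b$. Write $B=\sum_eB_e$, where
$$B_e=\mathbb E_b[B\mid b_1,\dots,b_e]-\mathbb E_b[B\mid b_1,\dots,b_{e-1}].$$
Each $B_e$ has mean zero over $b_e$ alone, and also over the record's signs. By the choice of $\kappa$, for every $\zeta\in\{\pm1\}^E$ the function
$$f_\zeta=f+\sum_e\zeta_eB_e$$
is a probability density for these signs. It is the model's density when every $\zeta_e$ equals $\sigma$.

**A few heavy cells.** Fix $0<\xi<1$ with $\theta\xi<\delta$, and an integer $r\ge\max(2,1/\xi)$. For a large constant $M$, solve the Vandermonde system
$$\sum_{j=1}^{2r-1}\omega_j(Mj)^d=-1,\qquad d=2,\dots,2r.$$
Dividing equation $d$ by $M^d$ shows that $|\omega_j|=O_r(M^{-2})$.

Independently of the labels and of each other, give every cell a pair $(\mu,\zeta)$. It equals $(1,\sigma)$ with probability proportional to 1, and $(Mj,\sigma\operatorname{sign}\omega_j)$ with probability proportional to $|\omega_j|$. Under this prior,
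$$\mathbb E[\zeta\mu^d]=0\quad(2\le d\le2r),\qquad \mathbb E[\mu\,\mathbb 1_{\mu>1}]=O_r(1/M).\tag{5}$$

Let the data density be proportional to $f_\zeta\prod_e\mu_e$, using the pairs of the record's cells. Before normalization, it agrees with the model's density wherever all these $\mu_e$ equal 1. By (5), the expected mass of the remaining region is $O_{r,\mathcal G}(1/M)$ under either density. By Markov's inequality, we can fix $M$ so that the data distribution is within $\eta$ of the model with probability at least $0.99$.

**Indistinguishability.** Put $n=\lceil N^{1-\xi}\rceil$. Draw a Poisson process of records with intensity $2nf_\zeta\prod_e\mu_e$ relative to the uniform distribution. Since $\mu_e\ge1$, it contains at least $n$ records with probability tending to 1. Given their number and the tables, these are independent draws from the data distribution. It suffices to show that the laws of this process for the two signs have distance $o(1)$.

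The law of the addresses does not depend on $\sigma$. Given the tables, the count in each cell is Poisson with mean $O(N^{-\xi})$. The probability that some cell contains more than $r$ records is thus $O(N^{1-\xi(r+1)})=o(1)$. Condition on addresses for which this does not happen.

If a cell of table $e$ contains one record, its label occurs only in that record's density. Averaging over this label removes the term $\zeta_eB_e$. After averaging over all labels, the law of the observed signs therefore depends only on the $\zeta$'s of cells containing at least two records, and not otherwise on $\sigma$.

Consider such a cell, with $d$ records, where $2\le d\le r$. Condition also on the pairs of all other cells. The likelihood of the addresses, as a function of this cell's pair, is proportional to $\mu^de^{-z\mu}$ for some $0\le z=O(N^{-\xi})$. Expand the exponential through degree $r$ and use (5). The posterior mean of $\zeta$ is
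$$\frac{\mathbb E[\zeta\mu^de^{-z\mu}]}{\mathbb E[\mu^de^{-z\mu}]}=O(N^{-\xi(r+1)}),$$
uniformly in the conditioning.

Reveal the signs of these cells one at a time. There are at most $EN$ of them, so their joint law given the addresses is within $O(N^{1-\xi(r+1)})=o(1)$ of uniform, for either $\sigma$. The two data laws consequently have distance $o(1)$.

By (∗), $n^*>N^{1-\xi}$, which exceeds $K^{\theta-\delta}$ for large $K$. □

## 2 Proof of Theorem 2

### 2.1 Proof of Part (a)

Use the relay with $D=\{v\}$. The parent $Y_j$ is outside $\Gamma$, so it is deployed as the constant 1. Fix an even $r$ with $\theta/(r+1)<\delta$. Use one table, indexed by the features shared by $Y_j$ and $v$, with labels $u$ uniform on $\mathbb Z_{2r}$. Give $Y_j$ and $v$ the factors
$$1+\lambda y_j\cos(\pi u/r)\qquad\text{and}\qquad 1+\frac{\sigma\lambda\,o_v(-1)^u}{1+\lambda y_j\cos(\pi u/r)} .$$
The model is balanced and satisfies (P1).

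For some $0<\varrho<1$, the Poisson kernel expansion gives
$$\frac1{1+\lambda\cos x}=\frac1{\sqrt{1-\lambda^2}}\sum_{d\in\mathbb Z}(-\varrho)^{|d|}e^{idx}.$$
Set $x=\pi u/r$, multiply by $(-1)^u$ and average over $u$. Only the terms with $d\equiv r\pmod{2r}$ remain. They are all positive because $r$ is even, so (P2) holds.

In the historical data the two factors multiply to
$$1+\lambda y_j\cos(\pi u/r)+\sigma\lambda o_v(-1)^u .$$
Take the product of this expression over at most $r$ records in one cell. Each term odd in $\sigma$ is $(-1)^u$ times a trigonometric polynomial of degree at most $r-1$, so it averages to zero over $u$.

The two data laws therefore agree unless some cell contains $r+1$ records. This has probability at most $n^{r+1}/N^r$. By (∗), $n^*=\Omega(N^{r/(r+1)})$, which proves the claim. □

### 2.2 Proof of Part (b)

Let $\mathbf A$ and $\mathbf B$ be disjoint pairs of root features, and add two features $X,X'$. The edges are
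$$\mathbf A\to Y_1,\qquad \mathbf A\cup\mathbf B\to X,\qquad \mathbf B\cup\{Y_1\}\to X'.$$
The nodes $S$ and $Y_2$ are isolated, with $Y_2$ last in the order. Take $\mathbf Z_1=\emptyset$ and $\mathbf Z_2=\{X,X'\}$. The sets $D=\{X,X'\}$ and $F=D\cup\{Y_1\}$ form a 2-hedge, and no overlap exceeds 2. Hence $\theta=2$.

All total effects vanish. The errors are determined by the means of $Y_1,Y_2$ and by the means $\Psi(y,h_2)$ of $h_2(X,X')$ under $do(Y_1=y)$. We estimate the latter by a second-order statistic, as in [17]. For two independent records, set
$$g=\frac{\mathbb 1\{\mathbf B^{(1)}=\mathbf B^{(2)}\}\;\mathbb 1\{Y_1^{(2)}=y\}\;h_2(X^{(1)},X'^{(2)})}{P(\mathbf B^{(1)})\,P(Y_1=y)} .$$
The variable $Y_1$ is independent of $\mathbf B$. Under the intervention, $X$ and $X'$ are independent given $\mathbf B$. It follows that $g$ has mean $\Psi(y,h_2)$.

By balance, its second moment is $O(K^2)$, and its conditional mean given either record is $O(1)$. Its average over all ordered pairs of $n$ records thus has variance $O(1/n+K^2/n^2)$.

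Estimate the denominator on a separate sample. Use the empirical marginals of the two roots in $\mathbf B$ and of $Y_1$, clipped to the balanced range. With $O(K)$ records, their $\ell_1$ errors are below any fixed constant with any fixed confidence. The resulting bias is at most a constant times the sum of these errors, and the variance bound is unchanged.

Chebyshev's inequality and a union bound over the at most $2L$ pairs $(y,h_2)$ now show that $O(K)$ records estimate all errors within $\varepsilon/4$ with probability at least $2/3$. Minimizing their estimated sum solves the learning problem. □
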